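# Hardness of approximating the best choice of parameters in interior-point methods with bounded complementarity products

Claude

*Autonomous unpublished manuscript*

In this work, we study the least number of iterations in which a primal-dual interior-point method can reduce the duality gap by a fixed factor, from a feasible and centered point, when the parameters of all iterations are chosen jointly. For linear programs with $n$ variables and every $\delta>0$, we prove that this number is NP-hard to approximate within a factor $n^{1/2-\delta}$ in three settings. In the first, the steplength and the centering parameter are free and the iterates lie in the one-sided wide neighborhood. In the second, the weight of Mehrotra's corrector is also free and the steps lie in the symmetric neighborhood. In the third, arbitrary steps in the symmetric neighborhood are allowed. The exponent $1/2$ is best possible, since the short-step method attains the ratio $\mathcal O(\sqrt n)$ with fixed parameters. The proof needs an upper bound on the complementarity products, and it does not cover a free corrector weight in the one-sided neighborhood.

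## 1 Introduction

Since Mehrotra's [12] predictor-corrector method became the basis of interior-point codes for Linear Programming (LP), much effort has gone into choosing the weights with which its directions are combined. Jarre and Wechs [11] obtain such weights from a small LP. Colombo and Gondzio [4] use line searches, guided by a symmetric neighborhood of the central path. Villas-Bôas and Perin [18] treat the steplength and the centering parameter as variables. Santos, Villas-Bôas, Oliveira and Perin [16] add the corrector weight and minimize a merit function globally in all three, in their Optimized Choice of Parameters Method (OCPM).

These methods optimize one iteration, although the goal is a short run. In the experiments of [16], OCPM takes 2594 iterations in total, against 2366 for the solver PCx with a common primal and dual steplength. The authors point to the greedy nature of their choice and to the factorizations that looking ahead would cost. This raises the question we address: can a better merit function, or any polynomial amount of looking ahead, come close to the best sequence of parameters for each problem?

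Known lower bounds do not answer it. Todd and Ye [17] show that a class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Mut and Terlaky [14], using the redundant Klee–Minty cubes of [7], obtain $n^{1/2-\delta}$ for a variant of the Mizuno–Todd–Ye method. Allamigeon et al. [1] give problems on which every polygonal path in a wide neighborhood has exponentially many segments. None of these results concerns the difficulty of finding a short run when one exists.

On the other hand, there are encouraging positive results. Allamigeon et al. [2] give a method whose iteration count is within a polynomial factor of the least number of segments in a wide neighborhood. For the narrow $\ell_2$ neighborhood, Dadush et al. [5] show that a trust-region method is within a constant factor of the least number of segments. For the simplex method, in contrast, shortest pivot sequences are hard to approximate [3, 6]. We know of no earlier result of this kind for the number of interior-point iterations.

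We prove that, unless P = NP, no polynomial-time choice of parameters is within a factor $n^{1/2-\delta}$ of the best one. This holds for a fixed reduction of the gap from a feasible centered point, in the symmetric neighborhood with any directions, and in the one-sided neighborhood with Newton directions. Thus the constant-factor guarantee of [5] has no counterpart in these settings. There, measured against the best run, optimizing the parameters cannot improve the worst-case exponent of the short-step method. The result covers the steps of OCPM if the corrector weight is zero, or if the steps are kept in the symmetric neighborhood. It does not cover the full feasible set of the OCPM subproblem.

The main idea is that the second-order error of a step acts as a memory. By taking or omitting one long step at each of several bends of the central path, a method records a truth assignment in its complementarity products. The rest of the LP tests this assignment and forces many iterations if the test fails. We borrow four devices: repeated constraints [7], a finely discretized curve as an obstacle [15], the simulation of circuits by linear inequalities [8], and the slow drift of the products under short affine-scaling steps [13].

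For vectors $u,v$, we write $uv$ for the componentwise product, and $e$ is the vector of ones. A caret marks a value at the next iteration, and $t_+=\max\{t,0\}$. The numbers $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$ are fixed throughout. The constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ depend only on them.

In Section 2 we define the problem and build the linear programs of the reduction. In Section 3 we analyze them and prove the hardness results. We close with final remarks.

## 2 A framework for choosing parameters over a whole run

Consider the primal-dual pair

$$\min\{c^Tx : Ax=b,\ x\ge0\},\qquad \max\{b^Ty : A^Ty+z=c,\ z\ge0\},\tag{P-D}$$

where $A$ has $n$ columns and full row rank. Let $\mathcal F^+$ be the set of feasible points $w=(x,y,z)$ with $(x,z)>0$. For $w\in\mathcal F^+$ put

$$\varphi:=x^Tz/n,\qquad \pi_i:=x_iz_i/\varphi .$$

At feasible points, $\varphi$ is the merit function of [16]. The *one-sided* and *symmetric* neighborhoods are

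$$\mathcal N_{-\infty}(\gamma):=\{w\in\mathcal F^+:\pi_i\ge\gamma\ \ \forall i\},\qquad \mathcal N_s(\gamma):=\{w\in\mathcal F^+:\gamma\le\pi_i\le1/\gamma\ \ \forall i\}.$$

An *instance* consists of rational data $(A,b,c)$ and a rational point $w^0\in\mathcal F^+$ with $x^0z^0=e$.

### 2.1 Search directions and runs

A step with parameters $\alpha\in(0,1]$, $\mu\ge0$ and $\omega\ge0$ is $\hat w=w+\alpha\Delta w$, where

$$A\Delta x=0,\quad A^T\Delta y+\Delta z=0,\quad z\Delta x+x\Delta z=-xz+\mu e-\omega\,\Delta x^{\rm af}\Delta z^{\rm af}.\tag{1}$$

The affine-scaling direction $\Delta w^{\rm af}$ is the solution for $\mu=\omega=0$. By the orthogonality of primal and dual directions, $\hat\varphi=(1-\alpha)\varphi+\alpha\mu$.

**Definition 1.** A *run* of length $k$ is a sequence $w^0,\dots,w^k$ in $\mathcal F^+$ along which $\varphi$ does not increase, with $\varphi(w^k)\le\varepsilon$. Its *path* is the union of the segments joining consecutive points. We consider three classes of runs:

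- **(A)** each step has the form (1) with $\omega=0$, and the iterates lie in $\mathcal N_{-\infty}(\gamma)$;
- **(B)** each step has the form (1), and the path lies in $\mathcal N_s(\gamma)$;
- **(C)** the steps are arbitrary, and the path lies in $\mathcal N_s(\gamma)$.

The least lengths in these classes are denoted by $T_A$, $T_B$ and $T_C$.

Class (C) allows any number of correctors, as well as different primal and dual steplengths.

**Proposition 1.**

*(i) On the path of a run of class (A), (B) or (C), all products satisfy $x_iz_i\le3/\gamma$.*

*(ii) The short-step method gives a run of length $\mathcal O(\sqrt n)$ that belongs to all three classes.*

*Proof.* Part (i) is immediate for (B) and (C), since $\varphi\le1$. In a step of class (A) we have $\mu\le\varphi\le1$. For $0\le t\le\alpha$, the arithmetic-geometric mean inequality gives

$$\sqrt{(x_i+t\Delta x_i)(z_i+t\Delta z_i)}\le\sqrt{x_iz_i}+\frac{t(\mu-x_iz_i)}{2\sqrt{x_iz_i}} .$$

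If $x_iz_i\ge\mu$, the product does not grow. Otherwise $\gamma\varphi\le x_iz_i<\mu$, and the right-hand side is at most $1+1/(2\sqrt\gamma)\le\sqrt{3/\gamma}$. Part (i) follows by induction.

For (ii), let $\mathcal N_2(\theta)=\{w\in\mathcal F^+:\|\pi-e\|_2\le\theta\}$. By [19, Theorem 5.6], the whole step with $\alpha=1$, $\mu=\sigma\varphi$ and $\omega=0$ from a point of $\mathcal N_2(\theta)$ stays in that set, provided that $\theta,\sigma\in(0,1)$ and

$$\theta^2+n(1-\sigma)^2\le2^{3/2}(1-\theta)\sigma\theta .$$

This holds for $\theta=\min\{0.4,1-\gamma\}$ and $\sigma=1-\theta/\sqrt n$. For this choice $\mathcal N_2(\theta)\subset\mathcal N_s(\gamma)$, and each step multiplies $\varphi$ by $\sigma$. □

*Remark 1.* For arbitrary steps, an upper bound on the products is essential. By the Cauchy–Schwarz inequality, the chord between the central points with merit values $\varphi$ and $\gamma\varphi$ has all products at least $\gamma\varphi$. It therefore lies in $\mathcal N_{-\infty}(\gamma)$, and $\mathcal O(1)$ such chords always reach $\varphi\le\varepsilon$.

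### 2.2 A linear program that tests an assignment

We reduce from the following NP-complete problem [9, problem LO4]. A *formula* has $r$ Boolean variables and at most $r$ clauses, each a set of three distinct variables. It is *satisfiable* if some assignment makes exactly one variable true in every clause. By adding unused variables, we may and do assume that $r$ exceeds a sufficiently large constant depending on $\gamma$ and $\varepsilon$.

Fix a rational constant $\eta\in(0,1/2]$ with $\eta^2<1-\gamma$. The construction also takes an arbitrary integer $N\ge2$. None of our constants depends on $N$.

#### 2.2.1 A road map

The dual variables are arranged in five levels. Level 0 is a clock $\tau$, which is almost equal to $\varphi$. Level 1 consists of variables $q_j$, each of which records one bit when the clock passes a value $\tau_j$. Levels 2 and 3 test the recorded bits. If the test fails, level 4 forces the path to follow a polygon with $N+1$ sides.

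The constraints of each level are repeated far more often than those of the next. A level can therefore read the earlier ones while hardly disturbing them.

#### 2.2.2 Building the constraints

We specify $A$ and $c$ by listing the slacks $z_i$ as affine functions of $y$. Each slack is *owned* by one variable. The owner has coefficient 1 in it, and all other variables that occur in it have lower level. Put

$$m_\ell:=N^2r^{21(4-\ell)},\qquad \ell=0,\dots,4 .$$

A *gate* of level $\ell$ with *input* $f$, an affine function of variables of lower level, is a variable $g$ that owns $m_\ell$ copies of each of the slacks $g$ and $g-f$. The smaller of these slacks is $g-f_+$.

**Level 0.** The variable $\tau$ owns $m_0$ copies of the slack $\tau$.

**Level 1.** For $j=0,\dots,r$, let $\tau_j:=3/4+j/(8r)$, and let $q_j$ be a gate with input $r^4(\tau-\tau_j)$.

**Level 2.** For $j=1,\dots,r$, let $\xi_j:=(2\tau-q_0-q_j)/\eta^2$, and define

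$$F:=\sum_{j=1}^r\operatorname{dist}(\xi_j,\{0,\tau\})+\sum_{\text{clauses }C}\Big|\sum_{j\in C}\xi_j-\tau\Big|.\tag{2}$$

For $\tau>0$ we have $|t|=t_++(-t)_+$ and

$$\operatorname{dist}(t,\{0,\tau\})=(-t)_++t_+-2(t-\tau/2)_++2(t-\tau)_+ .$$

Hence $F=\sum_l\lambda_l(f_l)_+$, with at most $6r$ terms and $|\lambda_l|\le2$. Up to sign, each $f_l$ is a sum of one or three of the $\xi_j$, minus $0$, $\tau/2$ or $\tau$. Let $g_l$ be a gate with input $f_l$, and put $\tilde F:=\sum_l\lambda_lg_l$.

**Level 3.** Let $g_*$ be a gate with input $f_*:=\tilde F+\tau-5/8$. Define the affine function

$$d:=40(\tilde F-g_*)=40\big(5/8-\tau-(g_*-f_*)\big).\tag{3}$$

At every point of $\mathcal F^+$,

$$d<40\min\{\tilde F,\ 5/8-\tau\}.\tag{4}$$

**Level 4.** The variable $p$ owns $m_4=N^2$ copies of the slack $p$, and one copy of each *polygon slack*

$$p-2t_kd+t_k^2,\qquad t_k:=1+k/N,\quad k=0,\dots,N .\tag{5}$$

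There are at most $8r$ dual variables, and each variable of level $\ell$ owns at most $2m_\ell$ slacks. Therefore

$$r^{84}N^2\le n\le2r^{84}N^2 .\tag{6}$$

The coefficient $a_{iv}$ of a variable $v$ in a slack $z_i$ satisfies $|a_{iv}|\le r^4$. The triangular structure shows that $A$ has full row rank.

#### 2.2.3 The initial point

We choose $y^0$ level by level. Set $\tau=1$. Give a gate with input $f$ the value $f_++1$ at level 1, and $f_++r^{-3}$ at levels 2 and 3. Set $p=r^{-3}$. By (4) we have $d<0$, so the polygon slacks exceed 1, and $z^0>0$.

Now define $x_i^0:=1/z_i^0$ and $b:=Ax^0$. This is an instance, and it can be computed in time polynomial in $r$ and $N$.

Let $X_v$ be the sum of $x_i$ over the slacks owned by $v$. At the initial point,

$$X^0_\tau=m_0,\qquad X^0_{q_j}=\big(1+\mathcal O(r^{-4})\big)m_1,\qquad r^3m_\ell\le X_v^0\le2r^3m_\ell\ \text{ at levels }\ell\ge2 .\tag{7}$$

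## 3 Hardness results

We will show that a satisfiable formula gives a run of at most $r^{20}$ steps, whatever the value of $N$, while an unsatisfiable formula forces at least $N/3$ steps.

### 3.1 Technical results

We first show that primal feasibility almost fixes the sums $X_v$.

**Lemma 1.** *Let $Ax=b$ and $x\ge0$. For every variable $v$ of level $\ell$,*

$$\sum_{i\text{ not owned by }v}|a_{iv}|x_i\le r^{-12}m_\ell\qquad\text{and}\qquad|X_v-X_v^0|\le2r^{-12}m_\ell .$$

*For $v=p$, both left-hand sides are zero.*

*Proof.* The primal equation of $v$ reads $\sum_ia_{iv}(x_i-x_i^0)=0$. So the first inequality, applied to $x$ and to $x^0$, implies the second.

We prove the first by downward induction on $\ell$. The variable $p$ occurs only in its own slacks. For $\ell<4$, the slacks contributing to the sum are owned by variables $u$ of higher level. By (7) and induction, these satisfy $X_u\le3r^3m_{\ell+1}$. The sum is thus at most $r^4\cdot8r\cdot3r^3m_{\ell+1}\le r^{-12}m_\ell$. □

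Consequently, the clock and the gates work as intended whenever the products are bounded above.

**Lemma 2.** *Let $w\in\mathcal F^+$ have all products at most $r$.*

*(i) If $\varphi\le1$, then $\tau=\varphi+\mathcal O(r^{-12})$.*

*(ii) Every gate of level 2 or 3 satisfies $0<g-f_+\le4r^{-2}$. In particular, $\tilde F=F+\mathcal O(1/r)$.*

*Proof.* At most $16r^{-20}m_0$ slacks are not owned by $\tau$. Hence $n=(1+\mathcal O(r^{-20}))m_0$ and $\tau X_\tau=n\varphi+\mathcal O(r^{-19}m_0)$. Lemma 1 and (7) give (i).

For a gate of level $\ell\in\{2,3\}$, the number $(g-f_+)X_g$ is at most the sum of the products of its slacks, which is at most $2rm_\ell$. Since $X_g\ge r^3m_\ell/2$, we obtain (ii). □

Next we study affine-scaling steps. Put

$$s_i:=-\Delta x_i^{\rm af}/x_i=1+\Delta z_i^{\rm af}/z_i .$$

A step of length $\alpha<1$ gives $\hat x_i=x_i(1-\alpha s_i)$, $\hat z_i=z_i(1-\alpha(1-s_i))$ and $\hat\varphi=(1-\alpha)\varphi$. Therefore

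$$\hat\pi_i=\pi_i\Big(1+\frac{\alpha^2}{1-\alpha}\,s_i(1-s_i)\Big).\tag{8}$$

All copies of a slack have the same $s_i$.

**Definition 2.** A point of $\mathcal F^+$ is *regular* if $\varepsilon\le\varphi\le1$, all $\pi_i$ lie in $[1/2,2]$, $d\le1/4$, and all copies of each slack have the same $x_i$.

**Lemma 3.** *At a regular point, $\|s\|_\infty=\mathcal O(r^8)$.*

*Proof.* For an affine function $f$ of $y$, write $f':=f(y+\Delta y^{\rm af})$, so that $z_i'=z_is_i$. Let $\chi:=r^{-12}\|s\|_\infty$. The equation $A\Delta x^{\rm af}=0$ and Lemma 1 give, for $v$ of level $\ell$,

$$\Big|\sum_{i\text{ owned by }v}x_is_i\Big|\le\chi m_\ell ,\tag{9}$$

and the sum is zero for $v=p$. In particular, the clock slacks have $s_i=\mathcal O(\chi)$, and $\tau'=\mathcal O(\chi)$.

Consider a gate, and use the local indices 1 and 2 for its slacks $z_1=g$ and $z_2=g-f$. By Lemma 1 and (7), $1/2\le x_1+x_2\le3r^3$. The products lie in $[\varepsilon/2,2]$. Hence both slacks are $\Omega(r^{-3})$, and the smaller one is $\mathcal O(1)$. It follows that the gates of levels 1 and 2 have values $\mathcal O(r^4)$.

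We have $z_1s_1-z_2s_2=f'$ and, by (9), $x_1s_1+x_2s_2=\varrho$ with $|\varrho|\le\chi$. The solution is

$$s_1=\frac{\pi_2z_1f'+z_1z_2^2\varrho/\varphi}{\pi_2z_1^2+\pi_1z_2^2},\qquad s_2=\frac{-\pi_1z_2f'+z_1^2z_2\varrho/\varphi}{\pi_2z_1^2+\pi_1z_2^2}.\tag{10}$$

The terms in $\varrho$ contribute $\mathcal O(\chi\min\{z_1,z_2\})=\mathcal O(\chi)$. Thus

$$|s_1|,|s_2|\le\frac{4|f'|}{\max\{z_1,z_2\}}+\mathcal O(\chi),\qquad |g'|=z_1|s_1|\le|f'|+\mathcal O(g\chi).\tag{11}$$

Applying the second inequality level by level, we obtain

$$f'=\mathcal O\big(r^4(1+\chi)\big)\ \text{ at levels 1 and 2},\qquad f_*'=\mathcal O\big(r^5(1+\chi)\big).\tag{12}$$

The first inequality then gives $s_i=\mathcal O(r^8(1+\chi))$ for all slacks of gates.

It remains to treat level 4. Let $s_*$ and $s_p$ be the values of $s_i$ at the slacks $g_*-f_*$ and $p$. Since $F\ge0$, Lemma 2 gives $g_*-f_*=\mathcal O(1)$. So $d'=\mathcal O(1+\chi+|s_*|)$ by (3).

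Since $d\le1/4$, each polygon slack is at least $p+1/2$. It therefore has $x_i\le4$ and

$$|s_i|\le|s_p|+8(1+|d'|).$$

The polygon slacks contribute at most $4(N+1)\le3N^2$ to $X_p\ge r^3N^2$. As the sum in (9) vanishes for $v=p$, the number $|s_p|$ is at most half the largest $|s_i|$ over the polygon slacks. Hence

$$s_i=\mathcal O(1+\chi+|s_*|)\quad\text{for all slacks owned by }p.\tag{13}$$

Altogether, $\|s\|_\infty=\mathcal O(r^8+r^{-4}\|s\|_\infty)$. Since $r$ is large, the result follows. □

When $\varphi=\tau_j$, only the slacks of $q_j$ move quickly. This is what allows a step to record a single bit.

**Lemma 4.** *Let $w$ be regular, with $\varphi=\tau_j$ for some $j\ge1$. Suppose that $|\pi_i-1|\le r^{-2}$ for the slacks owned by $q_j$. Then these slacks have*

$$|s_i|=\big(1+\mathcal O(r^{-2})\big)\,r^4/4,$$

*and all other slacks have $s_i=\mathcal O(r)$.*

*Proof.* We keep the notation of the previous proof. By Lemma 3, $\chi=\mathcal O(r^{-4})$.

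For the gate $q_j$, Lemmas 1 and 2 give $x_1+x_2=1+\mathcal O(r^{-4})$ and $z_1-z_2=r^4(\tau-\tau_j)=\mathcal O(r^{-8})$. Since $x_i=\varphi\pi_i/z_i$, both slacks equal $2\varphi(1+\mathcal O(r^{-2}))$. Also $f'=r^4(\tau'-\tau_j)=-r^4\varphi+\mathcal O(1)$. The first claim follows from (10).

For the other gates we use (11), (12) and $\max\{z_1,z_2\}\ge|f|$. The points $\tau_0,\dots,\tau_r$ are spaced $1/(8r)$ apart, so every other input of level 1 has $|f|=\Omega(r^3)$. Moreover, $q_0>r^4(\tau-\tau_0)=\Omega(r^3)$. Thus all of $\xi_1,\dots,\xi_r$ are negative and of size $\Omega(r^3)$.

It follows that every input of level 2 has $|f|=\Omega(r^3)$ and that $F=\Omega(r^4)$. By Lemma 2, $f_*=\Omega(r^4)$. So $s_i=\mathcal O(r)$ for all these gates, and (13) gives the same bound at level 4. The clock slacks have $s_i=\mathcal O(\chi)$. □

### 3.2 Complexity of the best choice of parameters

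We begin with unsatisfiable formulas. Here we assume nothing about the directions, and we need no lower bound on the products.

**Lemma 5.** *Suppose that the formula is unsatisfiable. Consider a polygonal path in $\mathcal F^+$ from $w^0$ to a point with $\varphi\le1/2$, on which all products are at most $r$. Then the path has at least $N/3$ segments.*

*Proof.* We have $\tau=1$ at the start and, by Lemma 2, $\tau<9/16$ at the end. Consider a point of the path with $\tau=9/16$.

Round each $\xi_j$ to a nearest element of $\{0,\tau\}$. The resulting assignment violates some clause, whose rounded sum differs from $\tau$ by at least $\tau$. By (2) and the triangle inequality, $F\ge\tau>1/2$. Lemma 2 now gives $f_*>0$ and $g_*-f_*\le4r^{-2}$. By (3),

$$d\ge40(1/16-4r^{-2})>2 .$$

Since $d<0$ at the start, the values of $d$ along the path cover $[1,2]$.

Consider any point of the path with $d\in[1,2]$, and put $u:=p-d^2$. The polygon slacks are $u+(d-t_k)^2$. We claim that

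$$-\frac1{4N^2}<u<\frac1{N^2}.\tag{14}$$

The lower bound holds because some $t_k$ is within $1/(2N)$ of $d$. For the upper bound, the slack with $k=0$ gives $p>2d-1\ge1$. If $u\ge N^{-2}$, the bound on the products would give

$$X_p\le rN^2+\sum_{k=0}^N\frac r{N^{-2}+(d-t_k)^2}\le rN^2+2rN^2\sum_{i=0}^\infty\frac1{1+i^2}\le6rN^2 .$$

This contradicts $X_p=X_p^0\ge r^3N^2$, and (14) is proved.

Finally, take two points on one segment, with values $d_1,d_2\in[1,2]$ and $u_1,u_2$. Since $p$ and $d$ are affine, the value of $u$ at their midpoint is $(u_1+u_2)/2+(d_1-d_2)^2/4$. By (14), $|d_1-d_2|<\sqrt5/N$. Each segment thus covers a part of $[1,2]$ of length less than $3/N$. □

For satisfiable formulas, it is enough to choose the steplengths of the affine-scaling method. Since $\hat\varphi=(1-\alpha)\varphi$, a step is determined by the value $\hat\varphi$.

**Algorithm 1** Steplengths for an assignment $(\beta_1,\dots,\beta_r)\in\{0,1\}^r$.

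Start at $w^0$ and, while $\varphi>\varepsilon$, take an affine-scaling step chosen as follows.

1. *Long step.* If $\varphi=\tau_j$ for some $j\ge1$ with $\beta_j=1$, use $\alpha=4\eta r^{-4}$.
2. *Short step.* Otherwise, let $\hat\varphi$ be the largest number below $\varphi$ that is an integer multiple of $\varepsilon r^{-19}$ or one of $\tau_1,\dots,\tau_r$.

**Lemma 6.** *If the assignment satisfies the formula, Algorithm 1 produces a run of length at most $r^{20}$ whose path lies in $\mathcal N_s(\gamma)$.*

*Proof.* The prescribed values of $\varphi$ decrease from 1 to $\varepsilon$ in at most $r^{19}/\varepsilon+2r+1\le r^{20}$ steps. None of $\tau_1,\dots,\tau_r$ is skipped, because $4\eta r^{-4}<1/(8r)$. Short steps have $\alpha\le r^{-19}$, and the sum of all steplengths is at most $\ln(1/\varepsilon)$.

Call the factor in (8) *intended* if the step is the long step at $\tau_j$ and the slack is owned by $q_j$. Call it *incidental* otherwise. We prove the following by induction over the iterates:

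- each iterate is regular;
- for each slack, the product of its incidental factors so far is within $r^{-2}$ of 1;
- each intended factor so far is $1-\eta^2+\mathcal O(r^{-2})$.

These statements hold at $w^0$. Suppose that they hold up to the current iterate.

If the next step is short, Lemma 3 shows that all its factors are $1+\mathcal O(\alpha^2r^{16})=1+\mathcal O(\alpha r^{-3})$. If it is the long step at $\tau_j$, the slacks of $q_j$ have so far received only incidental factors, so Lemma 4 applies. The intended factors are then $1-\eta^2+\mathcal O(r^{-2})$, and the incidental ones are $1+\mathcal O(r^{-6})$.

In both cases, $\alpha|s_i|$ and $\alpha|1-s_i|$ are at most $\eta+\mathcal O(r^{-2})<1$, so the step stays in $\mathcal F^+$. There are at most $r$ long steps. Hence the product of the incidental factors of any slack is $1+\mathcal O(r^{-3})$, which is within $r^{-2}$ of 1.

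Each slack receives at most one intended factor. At the new iterate, therefore,

$$1-\eta^2-\mathcal O(r^{-2})\le\pi_i\le1+r^{-2},$$

so $\pi_i\in[\gamma,1/\gamma]\cap[1/2,2]$. The right-hand side of (8) is monotone in $\alpha$, so the same bounds hold along the whole step. Copies of a slack keep equal values of $x_i$.

It remains to check that $d\le1/4$ at the new iterate. If $\tau\ge5/8$, this follows from (4). If $\tau<5/8$, then $\varphi<3/4$ by Lemma 2, and all long steps have been taken. For each gate $q_j$, the second slack exceeds $r^4/8$. In the local notation of Lemma 3, this gives $x_2=\mathcal O(r^{-4})$ and $x_1=1+\mathcal O(r^{-4})$. With $\beta_0:=0$, we obtain

$$q_j=\varphi\pi_1/x_1=\tau(1-\eta^2\beta_j)+\mathcal O(r^{-2}),\qquad j=0,\dots,r .$$

Hence $\xi_j=\tau\beta_j+\mathcal O(r^{-2})$ for $j\ge1$. The assignment satisfies every clause, so (2) gives $F=\mathcal O(1/r)$. By Lemma 2 and (4), $d<40\tilde F\le1/4$. This completes the induction. □

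We can now state the main result.

**Theorem 1** (Short runs are hard to detect)**.** *Fix $\gamma\in(0,1)$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/4)$. There is $\kappa>0$ such that it is NP-hard to distinguish the following two cases, for instances with a feasible centered initial point and $n^\kappa\ge3/\gamma$.*

*(i) There is a run of at most $n^\delta$ affine-scaling steps whose path lies in $\mathcal N_s(\gamma)$.*

*(ii) Every polygonal path in $\mathcal F^+$ that starts at $w^0$, halves the duality gap and keeps all products at most $n^\kappa$ has more than $n^{1/2-\delta}$ segments.*

*Proof.* Choose a positive integer $k$ with

$$\frac{20}{2k+84}\le\delta\qquad\text{and}\qquad\frac{k-1}{2k+85}\ge\frac12-\delta .$$

Put $\kappa:=1/(2k+85)$, and build the instance of Section 2.2 with $N=r^k$. This takes polynomial time. By (6), $r^{2k+84}\le n\le r^{2k+85}$, so $3/\gamma\le n^\kappa\le r$ for large $r$.

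If the formula is satisfiable, Lemma 6 gives (i), since $r^{20}\le n^\delta$. If it is not, Lemma 5 gives (ii), since $N/3>r^{k-1}\ge n^{1/2-\delta}$. □

**Theorem 2** (Approximability of the least number of iterations)**.** *Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$, and let $T$ be one of $T_A$, $T_B$ and $T_C$. For every $\delta\in(0,1/2)$, it is NP-hard to compute a number between $T$ and $n^{1/2-\delta}T$. On the other hand, the short-step method takes $\mathcal O(\sqrt n)\,T$ iterations on every instance.*

*Proof.* Apply Theorem 1 with $\delta/2$. In case (i), the affine-scaling run belongs to all three classes, so the computed number is at most $n^{1/2-\delta/2}$. In case (ii), Proposition 1(i) gives $T>n^{1/2-\delta/2}$. The computed number thus distinguishes the two cases. The last statement follows from Proposition 1(ii) and $T\ge1$. □

Theorem 1 also applies to methods that have more freedom than the runs they are compared with.

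**Corollary 1.** *Let $\delta\in(0,1/4)$, and let $\kappa$ be as in Theorem 1. Consider a method that produces a run on every instance and, for all large $n$, keeps the products at most $n^\kappa$ along its path. Suppose that its iteration count can be computed in polynomial time. Unless P = NP, there are infinitely many instances on which it takes more than $n^{1/2-\delta}$ iterations, although $n^\delta$ affine-scaling steps in $\mathcal N_s(\gamma)$ suffice.*

*Proof.* Otherwise, comparing its iteration count with $n^{1/2-\delta}$ would distinguish the two cases of Theorem 1 for all large $n$. □

*Remark 2.* Under a stronger complexity assumption, the ratio $\sqrt n$ is optimal up to logarithmic factors. Take $N=2^{\lceil\sqrt r\rceil}$, so that $r\le(\log_2n)^2$. By (6), the bounds of Lemmas 5 and 6 differ by the factor

$$\frac N{3r^{20}}\ge\frac{\sqrt n}{5r^{62}}>\frac{\sqrt n}{(\log_2n)^{125}} .$$

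A polynomial-time approximation of $T_A$, $T_B$ or $T_C$ within the last ratio would decide our satisfiability problem in time $2^{\mathcal O(\sqrt r)}$. The standard reductions from 3-SAT have linear size, so this would contradict the Exponential Time Hypothesis [10].

## 4 Final Remarks

We have determined the exponent with which the least number of iterations can be approximated in polynomial time in classes (A), (B) and (C): it is $1/2$, unless P = NP. In these classes, no change of merit function, and no polynomial amount of looking ahead, can guarantee a run close to the best one. By Corollary 1, this remains true when the comparison is only with the best steplengths for the affine-scaling direction.

These are worst-case statements about highly redundant problems, and we have not tried to reduce the powers of $r$. They do not limit the gains that optimized parameters can give on practical problems.

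A free corrector weight in the one-sided neighborhood, which is the full feasible set of the OCPM subproblem, remains open. The corrector can raise individual products, so the hypothesis of Lemma 5 need not hold. By Remark 1, a hardness proof for that case would have to use the particular form of the three directions.
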